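# Maximum Entropy Scoring Rules Beyond Expectations

Claude

*Autonomous unpublished manuscript*

Abernethy, Kutty, Lahaie and Sami showed that an expectation can be elicited by paying the log score of the maximum entropy density consistent with the report. We determine which other properties can be elicited in this way. Suppose that the base measure is finite and the property is defined for every belief of finite entropy. Then the rule exists and is strictly proper if and only if the property is the maximum likelihood fit in a family closed under *tempering*, the operation of raising a density to a power in $(0,1)$ and renormalizing. No smoothness, convexity or finite dimensionality of the family is assumed. For $\sigma$-finite base measures and suitable convex sets of beliefs, the equivalence holds under a local tail bound, which cannot be omitted. As a consequence, under a finite base measure an identifiable property elicited in this way must be a relabeled expectation on densities bounded away from zero and infinity. Under Lebesgue measure, in contrast, the rule elicits a quantile together with its expected pinball loss.

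Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics; I.2.6 [**Artificial Intelligence**]: Learning

Additional Key Words and Phrases: Maximum Entropy, Property Elicitation, Exponential Families, Tempering, generalized LMSR

## 1. INTRODUCTION

An expert who reports only a summary of her belief cannot be paid by the logarithmic rule until the summary is completed to a density. One natural completion is the density of largest entropy that agrees with the report. Abernethy et al. [2014a, Theorem 4.1] show that the resulting rule is strictly proper when the summary is the expectation of a statistic, and they use it to generalize the logarithmic market scoring rule (LMSR).

The construction makes sense for any summary, such as a quantile, a mode or a dependence graph. Our goal in this paper is to find out when it remains truthful. The answer is that an expert who can announce a density $p$ must also be able to announce its less confident versions, proportional to $p^t$ for $0<t<1$. We call a family with this closure property *star-shaped*.

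- In Section 4 we prove that the maximum entropy rule is strictly proper exactly for the maximum likelihood properties of star-shaped families. The theorem allows arbitrary outcome spaces and set-valued properties. It requires a convex set of beliefs closed under bounded reweighting, and a local tail bound on the family. The bound is automatic when the base measure is finite and all finite-entropy beliefs are allowed. Regular exponential families are a special case.
- In Section 5 we consider identifiable properties, those specified by finitely many estimating equations. Under a finite base measure, and on densities bounded away from zero and infinity, only relabeled expectations can be elicited by maximum entropy.
- In Section 6 we interpret the condition in an exponential family market, where it says that outstanding positions can be scaled down.
- In Section 7 we prove the characterization for a class of smooth generalized entropies, with finitely many outcomes and full-support beliefs.

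Sufficiency of star-shapedness is a short first-order argument. The main work is in proving necessity.

**Related Work.** The closest result is that of Abernethy et al. [2014b, Theorem 2.2], who add a converse: a log score that is proper for a given expectation must come from the corresponding exponential family. Gourieroux et al. [1984] prove a similar statement for pseudo-likelihood estimation of means, and Komunjer [2005] treats quantiles. These results fix the property in advance, whereas we characterize the properties for which the construction works.

The duality of maximum entropy and maximum likelihood has been extended to general entropies by Grünwald and Dawid [2004], and to convex relaxations of moment constraints by Dudík et al. [2007]. Recently, Bec et al. [2026] showed that relative entropy is the only smooth $f$-divergence for which projection always agrees with moment matching. Our families need not be convex in any parametrization, and our properties need not be functions of finitely many moments.

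We use the language of properties from Lambert et al. [2008]. On finite spaces, our level sets are the logarithmic Voronoi cells of Alexandr and Heaton [2021]. Two classical ideas enter the proof. One is the Pythagorean inequality of Csiszár [1975] and Topsøe [1979]. The other is the method of Bony [1969] and Brezis [1970], which shows that a set is invariant under a flow by tracking the distance to it. Their theorems concern Lipschitz vector fields and norm distances. Relative entropy can become infinite under arbitrarily slight tempering, so our setting needs a separate argument.

## 2. NOTATION AND DEFINITIONS

Let $\mathcal X$ be a measurable space with a $\sigma$-finite base measure $\nu$. Integrals are with respect to $\nu$, and functions equal almost everywhere are identified. Let $\mathcal P$ be the set of probability densities with $\int p|\log p|<\infty$, and let $\mathcal P_+$ consist of its positive members. We write $H(p)=-\int p\log p$ and $K(q\|p)=\int q\log(q/p)$. For $q\in\mathcal P$ and any density $p$,

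$$\mathbf E_q[\log p]=-H(q)-K(q\|p)\in[-\infty,\infty). \tag{1}$$

The expert's belief lies in a nonempty domain $\mathcal D\subseteq\mathcal P$.

*Definition* 2.1. The domain $\mathcal D$ is *solid* if it is convex and, for each $q\in\mathcal D$, contains every density that has the same support as $q$ and is bounded by a multiple of $q$.

Here the support of $q$ is $\{q>0\}$. Note that if $0\le g\le Af$, with $f$ and $f\log f$ integrable, then $g\log g$ is integrable, because $y\log y$ is bounded on $[0,A]$. A mixture of two densities is bounded by their maximum. It follows that $\mathcal P$ and $\mathcal P_+$ are solid. They remain so after imposing a moment condition $\mathbf E_q|f|<\infty$. **We assume throughout that $\mathcal D$ is solid.**

A *property* $\Gamma$ assigns to each $q\in\mathcal D$ a nonempty set $\Gamma(q)\subseteq\mathcal R$ of correct reports. The report set $\mathcal R$ is arbitrary. We assume each *level set* $L_r=\{q\in\mathcal D:r\in\Gamma(q)\}$ is nonempty.

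*Definition* 2.2. A scoring rule $S(r,x)$ is *strictly proper* for $\Gamma$ if, for every $q\in\mathcal D$, the function $r\mapsto\mathbf E_q[S(r,x)]$ has a finite maximum, attained exactly on $\Gamma(q)$.

The maximum entropy program for a report $r$ is

$$\max\ H(q)\quad\text{s.t.}\quad q\in L_r. \tag{2}$$

*Definition* 2.3. A property is *maxent-elicitable* if (2) has a solution $p_r$ for every $r$, and $S(r,x)=\log p_r(x)$ is strictly proper for it.

As usual, one may multiply $S$ by a positive constant and add a function of $x$ that is integrable under every belief.

## 3. MAXIMUM LIKELIHOOD SCORING RULES

### 3.1. Maximum Likelihood Properties

Let $\mathcal F=(p_r)_{r\in\mathcal R}$ be a family in $\mathcal D$. We call $\Gamma$ the *maximum likelihood property* of $\mathcal F$ if, for every $q\in\mathcal D$, the function $r\mapsto K(q\|p_r)$ has a finite minimum $d(q)$, attained exactly on $\Gamma(q)$. By (1), this says that $\log p_r(x)$ is strictly proper for $\Gamma$.

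In this case $p_r\in L_r$, and $d(q)=0$ if and only if $q\in\mathcal F$. Each $L_r$ is convex, since expected scores are affine in $q$. The question is when $p_r$ also solves (2). We begin with the classical criterion [Csiszár 1975; Topsøe 1979], proved here for completeness.

LEMMA 3.1. *Let $\Gamma$ be the maximum likelihood property of $\mathcal F$. Then $p=p_r$ solves (2) if and only if*

$$\mathbf E_q[\log p]\ge\mathbf E_p[\log p]\quad\text{for all }q\in L_r. \tag{3}$$

*In that case it is the only solution.*

PROOF. By (1), inequality (3) reads $H(q)+K(q\|p)\le H(p)$. This gives optimality and uniqueness.

Conversely, suppose $p$ solves (2), and let $q\in L_r$, so that $K(q\|p)<\infty$. The mixture $q_\lambda=(1-\lambda)p+\lambda q$ lies in $L_r$, so

$$0\ge H(q_\lambda)-H(p)=\lambda\big(\mathbf E_p[\log p]-\mathbf E_q[\log p]\big)-K(q_\lambda\|p).$$

On $\{p>0\}$, the function $q_\lambda\log(q_\lambda/p)-q_\lambda+p$ is convex in $\lambda$ and vanishes with its derivative at $\lambda=0$. Divided by $\lambda$, it therefore decreases to $0$ as $\lambda\downarrow0$. It is integrable at $\lambda=1$. Hence $K(q_\lambda\|p)=o(\lambda)$, and (3) follows. □

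### 3.2. Tempering

For a density $p$ and $t\in(0,1]$, let $Z_p(t)=\int p^t$. When this is finite, the *tempered* density is $p^{(t)}=p^t/Z_p(t)$.

LEMMA 3.2. *Suppose $p,p^{(\beta)}\in\mathcal D$, where $0<\beta<1$. Then $(p+p^\beta)|\log p|$ is integrable, $p^{(t)}\in\mathcal D$ for $t\in[\beta,1]$, and $Z_p$ is continuous on $[\beta,1]$. Moreover,*

$$\lim_{t\uparrow1}\frac{-\log Z_p(t)}{1-t}=\mathbf E_p[\log p]. \tag{4}$$

PROOF. The first claim holds because $p,p^{(\beta)}\in\mathcal P$. The second follows from solidity and $p^t\le p+p^\beta$. The rest follows by dominated convergence, since $|\partial_t p^t|\le(p+p^\beta)|\log p|$. □

LEMMA 3.3. *Let $\Gamma$ be the maximum likelihood property of $\mathcal F$. If $p_r^{(t)}\in\mathcal F$ for all $t<1$ sufficiently close to $1$, then $p_r$ is the unique solution of (2).*

PROOF. Put $p=p_r$ and let $q\in L_r$. Then $\mathbf E_q[\log p]$ is finite and at least $\mathbf E_q[\log p^{(t)}]$. Thus $(1-t)\mathbf E_q[\log p]\ge-\log Z_p(t)$. Dividing by $1-t$ and applying (4) gives (3). □

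## 4. MAXIMUM ENTROPY SCORING RULES

### 4.1. The Characterization

*Definition* 4.1. A family $\mathcal F$ in $\mathcal D$ is *star-shaped* if $p^{(t)}\in\mathcal F$ whenever $p\in\mathcal F$, $0<t<1$ and $p^{(t)}\in\mathcal D$. It is *tame* if for each $p\in\mathcal F$ there are $\alpha\in(0,1)$, $\delta>0$ and $B<\infty$ such that $p^{(\alpha)}\in\mathcal D$ and

$$\int\pi^\alpha\le B\quad\text{for all }\pi\in\mathcal F\text{ with }\|\pi-p\|_1\le\delta. \tag{5}$$

Condition (5) asks that a Rényi entropy of order below one be locally bounded above on the family.

THEOREM 4.2. *Let $\Gamma$ be a property on a solid domain $\mathcal D$, and let $\mathcal F=(p_r)_{r\in\mathcal R}$ be a tame family in $\mathcal D$. The following are equivalent.*

*(a) Each $p_r$ solves the maximum entropy program (2), and $S(r,x)=\log p_r(x)$ is strictly proper for $\Gamma$.*

*(b) The family $\mathcal F$ is star-shaped, and $\Gamma$ is its maximum likelihood property.*

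*When these hold, $p_r$ is the unique solution of (2).*

PROOF. Assume (b). By tameness and Lemma 3.2, $p_r^{(t)}$ lies in $\mathcal D$, and hence in $\mathcal F$, for $t$ near $1$. Lemma 3.3 gives (a) and uniqueness.

Now assume (a). Then $\Gamma$ is the maximum likelihood property of $\mathcal F$, and (3) holds for every report. Fix $p\in\mathcal F$, with $\alpha,\delta,B$ as in Definition 4.1. Steps 1 to 4 show that $p^{(t)}\in\mathcal F$ for $t$ near $1$. We follow a path that begins at $p^{(t)}$, ends close to $p$, and keeps the tails of $p^{(t)}$ throughout.

*Step 1: The path.* Let $t\in(\alpha,1)$ and $M,N\ge1$. Put $\ell=\log p\in[-\infty,\infty)$ and $c=\max\{-M,\min\{\ell,N\}\}$. For $s\in[t,1]$ define

$$m_s=p^te^{(s-t)c},\qquad z_s=\int m_s,\qquad q_s=m_s/z_s.$$

Then $q_t=p^{(t)}\in\mathcal D$. Since $c$ is bounded, solidity gives $q_s\in\mathcal D$. Choose $\pi_s\in\mathcal F$ attaining $d(q_s)$.

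On $\{p>0\}$, the value $c$ lies between $0$ and $\ell$, so $m_s$ lies between $p^t$ and $p$. Therefore

$$|z_s-1|\le\int|p^t-p|,\qquad K(q_s\|p)\le\frac{1-t}{z_s}\int(p+p^\alpha)|\ell|-\log z_s.$$

By Lemma 3.2 and dominated convergence, both bounds tend to $0$ as $t\uparrow1$, uniformly in $s,M,N$. Since $K(q_s\|\pi_s)\le K(q_s\|p)$, Pinsker's inequality gives $\|\pi_s-p\|_1\le2\sqrt{2K(q_s\|p)}$. Hence there is $t_0\in(\alpha,1)$ such that, for all $t\in[t_0,1)$ and all $s,M,N$,

$$z_s\le2\qquad\text{and}\qquad\int\pi_s^\alpha\le B. \tag{6}$$

Fix such a $t$.

*Step 2: A potential.* Since $q_s\in\mathcal P$, the divergence $K(q_s\|\pi)$ is finite if and only if $\int q_s|\log\pi|<\infty$. This is equivalent to $\int p^t|\log\pi|<\infty$, so it does not depend on $s$. For each $\pi\in\mathcal F$ satisfying it, define

$$\Phi_\pi(s)=e^{M(s-t)}z_sK(q_s\|\pi)=\int p^te^{(s-t)w}\log\frac{q_s}{\pi},$$

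where $w=c+M\in[0,M+N]$. Let $\Phi(s)=\min_\pi\Phi_\pi(s)=\Phi_{\pi_s}(s)$.

We may differentiate under the integral, because $c$ is bounded and $p^t\log(p^t/\pi)$ is integrable. The function $\partial_s\log q_s=c-\mathbf E_{q_s}[c]$ has mean zero under $q_s$. Using $w\ge0$ and the pointwise inequality $q\log(q/\pi)\ge q-\pi$, we obtain

$$\Phi_\pi'(s)=e^{M(s-t)}z_s\int wq_s\log\frac{q_s}{\pi}\ \ge\ -e^{M(s-t)}z_s\int w(\pi-q_s). \tag{7}$$

In particular $\Phi_\pi'\ge-A$, where $A=2e^M(M+N)$ does not depend on $\pi$. So $\Phi(s)+As$ is a minimum of nondecreasing functions, and is nondecreasing. By Lebesgue's theorem on monotone functions, $\Phi$ is differentiable almost everywhere and

$$\Phi(t)\le\Phi(1)-\int_t^1\Phi'(s)\,ds. \tag{8}$$

At an interior point $s$ of differentiability, the nonnegative function $\Phi_{\pi_s}-\Phi$ vanishes. Hence $\Phi'(s)=\Phi'_{\pi_s}(s)$.

*Step 3: Using maximum entropy.* Write $q=q_s$, $\pi=\pi_s$ and $g=sc-\log z_s$. The belief $q$ lies in a level set on which $\pi$ maximizes entropy, so (3) gives $\int(\pi-q)\log\pi\le0$. Also $\int(\pi-q)=0$, and $q=0$ wherever $\pi=0$. Thus

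$$s\int w(\pi-q)=\int g(\pi-q)\le\int_{\{\pi>0\}}(\pi-q)(g-\log\pi).$$

The last integrand is positive only where $\pi$ lies strictly between $q$ and $e^g$. There are three regions to consider.

- Where $-M\le\ell\le N$, we have $e^g=q$, so the integrand is nonpositive.
- Where $\ell<-M$, including where $p=0$, we have $q<e^g=\varepsilon$, with $\varepsilon=e^{-sM}/z_s$. A positive integrand is at most $\pi\log(\varepsilon/\pi)\le\varepsilon^{1-\alpha}\pi^\alpha/(1-\alpha)$.
- Where $\ell>N$, we have $\log q-g=t(\ell-N)>0$ and $m_s\le p$. A positive integrand is at most $q(\log q-g)\le p\ell/z_s$.

Put $\eta_N=\int_{\{\ell>N\}}p\ell$. By (6),

$$s\int w(\pi-q)\le\frac{B\varepsilon^{1-\alpha}}{1-\alpha}+\frac{\eta_N}{z_s}.$$

Note that $e^{M(s-t)}z_s\varepsilon^{1-\alpha}=z_s^\alpha e^{-M(t-\alpha s)}\le2e^{-M(t-\alpha)}$. Substituting in (7), for almost every $s$ we have

$$-\Phi'(s)\le\frac1t\left(\frac{2B}{1-\alpha}e^{-M(t-\alpha)}+e^M\eta_N\right). \tag{9}$$

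*Step 4: The endpoints.* Since $p\in\mathcal F$,

$$\Phi(1)\le\Phi_p(1)=e^{M(1-t)}\left(\int m_1\log\frac{m_1}{p}-z_1\log z_1\right).$$

The function $\log(m_1/p)=(1-t)(c-\ell)$ is positive only where $\ell<-M$. There it is at most $|\ell|$, and $e^{M(1-t)}m_1=p^t$. Also $m_1\ge p$ on $\{\ell\le N\}$, so

$$-z_1\log z_1\le1-z_1\le\int_{\{\ell>N\}}p\le\eta_N.$$

Hence $\Phi(1)\le\int_{\{\ell<-M\}}p^t|\ell|+e^M\eta_N$. At the other end, $\Phi(t)=Z_p(t)\,d(p^{(t)})$. Combining these with (8) and (9),

$$Z_p(t)\,d(p^{(t)})\le\int_{\{\ell<-M\}}p^t|\ell|+\frac{2Be^{-M(t-\alpha)}}{t(1-\alpha)}+\Big(1+\frac1t\Big)e^M\eta_N.$$

The left side does not depend on $M$ or $N$. Let $N\to\infty$ and then $M\to\infty$. The right side tends to $0$, because $t>\alpha$ and both $p|\ell|$ and $p^t|\ell|$ are integrable. Thus $d(p^{(t)})=0$, and $p^{(t)}\in\mathcal F$ for all $t\in[t_0,1]$.

*Step 5: Continuation.* Suppose $0<\beta<1$ and $p^{(\beta)}\in\mathcal D$. Let $T=\{t\in[\beta,1]:p^{(t)}\in\mathcal F\}$, which contains $1$. If $t_n\in T$ and $t_n\to t$, then Lemma 3.2 gives $p^{(t)}\in\mathcal D$ and

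$$d(p^{(t)})\le K(p^{(t)}\|p^{(t_n)})=(t-t_n)\mathbf E_{p^{(t)}}[\ell]+\log\frac{Z_p(t_n)}{Z_p(t)}\to0.$$

So $T$ is closed and has a least element $t_*$. If $t_*>\beta$, then Steps 1 to 4, applied to $p^{(t_*)}$, produce a smaller element of $T$. Hence $t_*=\beta$, and $\mathcal F$ is star-shaped. □

### 4.2. Finite Base Measures

When $\nu$ is finite, we call $\mathcal D$ *standard* if it is $\mathcal P$ or $\mathcal P_+$, possibly restricted by a moment condition $\mathbf E_q|f|<\infty$ with $f\in L^1(\nu)$.

COROLLARY 4.3. *Let $\nu$ be finite and $\mathcal D$ standard. A property is maxent-elicitable if and only if it is the maximum likelihood property of a family in $\mathcal D$ closed under $p\mapsto p^{(t)}$ for all $t\in(0,1)$. If $\mathcal X$ is finite and $\mathcal D=\mathcal P$, the families that occur are exactly the closed star-shaped sets containing the uniform density.*

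PROOF. The bound $p^t\le\max\{1,p\}$ shows that $\mathcal D$ is closed under tempering and that $\int p^t\le\nu(\mathcal X)+1$. So every family is tame, and Theorem 4.2 applies.

Let $\mathcal X$ be finite and $\mathcal D=\mathcal P$. A family that occurs contains the uniform density, which solves (2) on any level set containing it. The family is closed, because $\pi_n\to q$ implies $K(q\|\pi_n)\to0$. Conversely, $K(q\|\cdot)$ is lower semicontinuous, so it attains a finite minimum on any closed family containing the uniform density. □

### 4.3. Examples

*Expectations.* Let $p_\theta=\exp[\langle\theta,\phi\rangle-C(\theta)]$ be a minimal exponential family whose natural parameter space $\Theta\subseteq\mathbf R^k$ is nonempty and open. Then $C$ is strictly convex, and $\nabla C(\theta)=\mathbf E_{p_\theta}[\phi]$ maps $\Theta$ bijectively onto the interior of the set of attainable means [Wainwright and Jordan 2008, Section 3]. Let $\mathcal D$ consist of the $q\in\mathcal P$ for which $\mathbf E_q[\phi]$ exists and lies in that interior. This domain is solid, since a mean lies on a supporting hyperplane exactly when $\phi$ does so throughout the support of $q$.

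The maximum likelihood fit solves $\nabla C(\theta)=\mathbf E_q[\phi]$. The family is star-shaped because $p_\theta^{(t)}=p_{t\theta}$. For tameness, note that $\int p_\theta^\alpha=\exp[C(\alpha\theta)-\alpha C(\theta)]$ is bounded near a given $\theta$ when $\alpha$ is close to $1$. Also, $L^1$ convergence within the family implies convergence of $\theta$, by minimality and passage to almost everywhere convergent subsequences. Theorem 4.2 thus recovers the result of Abernethy et al. [2014a] for regular minimal families. □

*Location and Risk.* Let $\nu$ be Lebesgue measure on $\mathbf R^k$. Let $\rho$ be convex, positive away from $0$, and positively homogeneous of degree $\kappa\ge1$. Take $\mathcal D=\{q\in\mathcal P:\mathbf E_q|x|^\kappa<\infty\}$. The expert reports a minimizer $a$ of $\mathbf E_q[\rho(x-a)]$, which exists by coercivity, and the minimum value $v>0$. Consider the densities given by

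$$\log p_{a,v}(x)=-\frac k\kappa\left(\frac{\rho(x-a)}{v}+\log v\right)+\text{const}. \tag{10}$$

By homogeneity, the constant does not depend on $(a,v)$. Maximizing the expected score over $a$ and then $v$ shows that the requested report is the maximum likelihood property.

The family is star-shaped, since $p_{a,v}^{(t)}=p_{a,v/t}$. As $v\to\infty$ the densities tend uniformly to zero, so $v$ is bounded within $L^1$ distance $1$ of any member. Since $\int p_{a,v}^\alpha$ is proportional to $v^{(1-\alpha)k/\kappa}$, the family is tame. Hence (10) is the maximum entropy rule, and it is strictly proper.

The pinball loss $\rho(y)=y(\tau-\mathbf 1\{y<0\})$ gives the $\tau$-quantile with its expected loss. Elicitability of a minimizer together with its risk is known [Frongillo and Kash 2021], as is the connection between this asymmetric Laplace family and maximum entropy [Bera et al. 2016]. □

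*A Quantile Alone.* On $[0,1]$ with Lebesgue measure, the maximum entropy density with $\tau$-quantile $r$ equals $\tau/r$ below $r$ and $(1-\tau)/(1-r)$ above it. For $r\ne\tau$, tempering keeps the jump at $r$ but changes the mass below it. The family is not star-shaped, so the rule is not strictly proper. □

*Modes and Trees.* Take counting measure on $n\ge2$ outcomes. The densities that give one outcome probability $v\ge1/n$ and spread the rest evenly form a closed star-shaped family. So the mode, reported with its probability, is maxent-elicitable.

On a finite product space, the densities that factor along some spanning tree also form a closed star-shaped family. Its maximum likelihood property is the tree of Chow and Liu [1968] together with its edge marginals, which is therefore maxent-elicitable. □

### 4.4. The Tail Condition

PROPOSITION 4.4. *If (5) is omitted, (a) need not imply (b) in Theorem 4.2, even when $\mathcal D$ is closed under tempering.*

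PROOF. Let $\mathcal X=\{0,1,2,\dots\}$, with $\nu(0)=\nu(1)=1$ and $\nu(n)=e^n$ for $n\ge2$. Let $\mathcal D$ be the finitely supported densities, and let $p=(2/3,1/3)$ on $\{0,1\}$.

For $n\ge2$, let $\pi_n$ equal $(1-n^{-2})p^{(1-1/n)}$ on $\{0,1\}$ and put probability $n^{-2}$ on $n$. Let $u_n$ be the constant density on $\{0,\dots,n\}$. Let $\mathcal F$ consist of $p$, the $u_n$, and the compact arcs $\{\pi_n^{(t)}:0\le t\le1\}$, where $\pi_n^{(0)}$ is constant on $\{0,1,n\}$. This family is not star-shaped, since $p$ is its only member supported on $\{0,1\}$.

We first check that every $q\in\mathcal D$ has a best report. The expected score of $u_n$ is finite for large $n$ and tends to $-\infty$. If $q$ charges some $n\ge2$, at most one arc has finite scores, so the maximum is attained.

If $q$ is supported on $\{0,1\}$, it remains to consider a maximizing sequence $\pi_n^{(t_n)}$ along which $n\to\infty$ and $t_n\to t$. It gives $\{0,1\}$ probability at most $2n^2e^{-n(1-t_n)}$, so we must have $t=1$. On $\{0,1\}$ we then have $\pi_n^{(t_n)}\le p^{(t_n(1-1/n))}\to p$, so $p$ is a best report. Thus $\mathcal F$ has a maximum likelihood property.

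Every member other than $p$ solves (2), by Lemma 3.3. If $p$ is a best report for $q$, then $q$ is supported on $\{0,1\}$, and comparison with $\pi_n$ gives

$$\tfrac1n\mathbf E_q[\log p]\ge\log(1-n^{-2})-\log Z_p(1-1/n).$$

Multiplying by $n$ and using (4) gives (3). So $p$ solves (2) as well, and (a) holds. □

## 5. IDENTIFIABLE PROPERTIES

In this section $\nu$ is finite and $\mathcal D$ is standard. Rescaling $\nu$ shifts entropies and scores by constants, so we take $\nu(\mathcal X)=1$. The uniform density is then the constant $1$. Let $\mathcal P_b\subseteq\mathcal D$ be the densities bounded away from zero and infinity.

Tempering draws every positive density toward the uniform one. As a result, a single level set constrains the whole property.

THEOREM 5.1. *Let $\nu$ be a probability measure, let $\Gamma$ be maxent-elicitable on a standard domain, and let $r_0\in\Gamma(1)$. Suppose $\phi:\mathcal X\to\mathbf R^k$ is integrable and $L_{r_0}$ contains every $q\in\mathcal P_b$ with $\mathbf E_q[\phi]=\int\phi$. Then, on $\mathcal P_b$, the set $\Gamma(q)$ depends only on $\mathbf E_q[\phi]$.*

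PROOF. The uniform density uniquely maximizes $H$, so $p_{r_0}=1$. Let $r$ be a correct report for some belief in $\mathcal P_b$, and put $p=p_r$. Its expected score under that belief is finite, so $\ell=\log p$ is $\nu$-integrable. By Corollary 4.3, $p^{(t)}$ belongs to the maximum entropy family for all $t\in(0,1]$.

Let $|h|\le1/2$, with $\int h=0$ and $\int h\phi=0$. Then $1+h\in L_{r_0}$, so no report has positive expected score under $1+h$. Applying this to $p^{(t)}$ gives

$$\int(1+h)\ell\le\frac1t\log\int p^t\le\int\frac{p^t-1}{t}.$$

As $t\downarrow0$, the last integrand decreases from $p-1$ to $\ell$. Hence $\int h\ell\le0$. Replacing $h$ by $-h$ gives equality.

The functional $h\mapsto\int h\ell$ on $L^\infty$ therefore vanishes on the common kernel of the functionals defined by $1,\phi_1,\dots,\phi_k$. It is a linear combination of them, so $\ell\in\operatorname{span}(1,\phi)$. Thus the expected score of every report that is correct somewhere on $\mathcal P_b$ depends only on $\mathbf E_q[\phi]$. For $q\in\mathcal P_b$, the set $\Gamma(q)$ consists of the maximizers among these reports. □

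Call $\Gamma$ *identifiable of rank $k$* if it is single-valued on $\mathcal P_b$ and, for each value $r$ it takes there,

$$L_r\cap\mathcal P_b=\{q\in\mathcal P_b:\mathbf E_q[V_r]=0\}$$

for some integrable $V_r:\mathcal X\to\mathbf R^k$ with linearly independent components. No regularity in $r$ is required.

COROLLARY 5.2. *Let $\nu$ be finite and $\mathcal D$ standard, and let $\Gamma$ be maxent-elicitable and identifiable of rank $k$. Then, on $\mathcal P_b$, it is a one-to-one function of the expectation of a $k$-dimensional statistic. If $\nu$ is equivalent to Lebesgue measure on an interval, $\Gamma$ does not determine the $\tau$-quantile for any $\tau\in(0,1)$.*

PROOF. Apply Theorem 5.1 with $\phi=V_{r_0}$. Let $q\in L_r\cap\mathcal P_b$, and let $h$ be bounded and orthogonal to $1$ and $\phi$. For small $\epsilon$, the density $q+\epsilon h$ also lies in $L_r\cap\mathcal P_b$, so $\int hV_r=0$. As above, the components of $V_r$ lie in $\operatorname{span}(1,\phi)$.

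Since $\mathbf E_q[V_r]=0$, these components together with $1$ are linearly independent. Hence $\operatorname{span}(1,V_r)=\operatorname{span}(1,\phi)$. So $\mathbf E_q[\phi]$ is constant on $L_r\cap\mathcal P_b$, which proves the first claim.

Every interior point $a$ of the interval is the $\tau$-quantile of some $q\in\mathcal P_b$. If $\Gamma$ determined that quantile, the same perturbation would place $\mathbf 1\{x\le a\}$ in $\operatorname{span}(1,\phi)$ for every such $a$. These indicators span an infinite-dimensional space, a contradiction. □

*Remark.* The base measure therefore affects what can be elicited. With Lebesgue measure on $\mathbf R$, rule (10) elicits a quantile using one auxiliary number. With an equivalent finite measure, no maxent-elicitable identifiable property of any finite rank reveals it.

## 6. MAXIMUM ENTROPY MARKET MAKING

In a market scoring rule [Hanson 2003; Frongillo and Waggoner 2018], a trader who changes the standing report from $r$ to $r'$ receives $S(r',x)-S(r,x)$. For the regular minimal exponential family of Section 4.3, this payment is

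$$\langle\theta'-\theta,\phi(x)\rangle-C(\theta')+C(\theta),$$

which is the generalized LMSR with share vector $\theta$.

Suppose the market maker restricts the share vector to a set $\Omega\subseteq\Theta$, for instance by limiting the size or number of open positions. A myopic risk-neutral trader who moves the market to $\theta$ reveals that $\theta$ is optimal in $\Omega$ for her belief. Prices need no longer equal her expectations. We can still ask whether $p_\theta$ is the maximum entropy belief consistent with her trade.

COROLLARY 6.1. *For the regular minimal family and domain of Section 4.3, suppose every belief has an optimal share vector in $\Omega$. The following are equivalent.*

*(a) For every $\theta\in\Omega$, the density $p_\theta$ maximizes entropy among the beliefs for which $\theta$ is optimal.*

*(b) Whenever $\theta\in\Omega$, $0<t<1$ and $t\theta\in\Theta$, we have $t\theta\in\Omega$.*

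PROOF. The optimal share vectors form the maximum likelihood property of $(p_\theta)_{\theta\in\Omega}$. This is a subfamily of a tame family, so it is tame. Apply Theorem 4.2, using $p_\theta^{(t)}=p_{t\theta}$ and minimality. □

## 7. GENERALIZED ENTROPIES

We now vary the entropy, following Grünwald and Dawid [2004]. Let $\mathcal X$ be finite and let $\mathcal D$ be the open probability simplex. Let $G:\mathcal D\to\mathbf R$ be $C^3$ with positive definite Hessian, where derivatives are taken in the space of vectors summing to zero. Define

$$S_G(p,x)=G(p)+\langle\nabla G(p),e_x-p\rangle,$$

$$D_G(q,p)=G(q)-G(p)-\langle\nabla G(p),q-p\rangle,$$

where $e_x$ is the point mass at $x$. Then $\mathbf E_q[S_G(p,x)]=G(q)-D_G(q,p)$.

Assume that $\nabla G(\mathcal D)$ is closed under multiplication by $t\in(0,1)$, and define tempering by $\nabla G(p^{(t)})=t\nabla G(p)$. For $G=-H$ this is the earlier operation. For the quadratic score it is mixing with the uniform distribution.

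THEOREM 7.1. *Under these assumptions, the equivalence in Theorem 4.2 holds for every family in $\mathcal D$, with $-G$, $S_G$ and $D_G$ in place of $H$, the log score and $K$.*

PROOF. Assume (b), and let $q\in L_r$ and $p=p_r$. The function $t\mapsto D_G(q,p^{(t)})$ is minimized over $(0,1]$ at $t=1$. Its derivative there is $\langle\nabla G(p),p-q\rangle$, which must be nonpositive. Hence $G(q)\ge G(p)+D_G(q,p)$, which gives (a).

Assume (a). Fix $p\in\mathcal F$, and put $\theta=\nabla G(p)$ and $q_s=p^{(s)}$, so that $q_s'=\nabla^2G(q_s)^{-1}\theta$. Let $\pi_s\in\mathcal F$ minimize $D_G(q_s,\cdot)$, with minimum value $f(s)$. Since $\pi_s$ minimizes $G$ on a convex level set containing $q_s$, and $\nabla G$ is monotone,

$$s\langle\theta,q_s-\pi_s\rangle\ge\langle\nabla G(\pi_s),q_s-\pi_s\rangle\ge0.$$

We have $f(s)\le D_G(q_s,p)\to0$ as $s\uparrow1$. The function $D_G(q,\cdot)$ increases along rays from $q$. For $q$ near $p$, it is bounded below by a fixed positive multiple of $|q-\cdot|^2$ on a ball of fixed radius about $q$. Hence $|q_s-\pi_s|^2=O(f(s))$ for $s$ near $1$.

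The optimal expected score is a finite convex function on $\mathcal D$, so it is locally Lipschitz. Therefore $f$ is Lipschitz near $1$. As in Step 2, at almost every $s$ near $1$,

$$f'(s)=\langle\nabla G(q_s)-\nabla G(\pi_s),q_s'\rangle=\langle q_s-\pi_s,\theta\rangle+O(|q_s-\pi_s|^2)\ge-Af(s)$$

for a constant $A$. So $e^{As}f(s)$ is nonnegative and nondecreasing near $1$, and it vanishes at $1$. Thus $p^{(s)}\in\mathcal F$ for $s$ near $1$. Since $D_G$ is continuous, the argument of Step 5 extends this to all $s\in(0,1]$. □

## 8. CONCLUSIONS

For tame families on solid domains, a maximum likelihood fit also maximizes entropy on its level set exactly when the family is star-shaped. This identifies the properties that the maximum entropy rule can elicit, and for finite base measures on standard domains it requires no hypothesis on the family. Under such measures, the identifiable examples reduce to expectations on densities bounded away from zero and infinity. Infinite base measures admit others, such as the location and risk pairs of Section 4.3. We leave open an explicit list of the identifiable examples under Lebesgue measure, and the extension of Theorem 7.1 to infinite outcome spaces.
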